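# Long nonmonotone memory speeds up conjugate gradient methods with nonnegative parameters on strongly star-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conjugate gradient methods with nonnegative parameters, descent directions and the averaged nonmonotone Armijo test, on smooth strongly star-convex functions with condition number $\kappa$. The averaging weights define a memory $M$, and $M=1$ is the monotone case. For each large $\kappa$ we construct one nonconvex function in this class on which every such method needs at least order $\kappa/(M\log^2\kappa)$ iterations to divide the error by four, for a fixed Armijo constant. This holds however the parameters and stepsizes are chosen. We also give a randomized hybrid method that uses the Lipschitz constant of the gradient. For $M$ above an absolute constant and an Armijo constant at most $1/2$, it always passes the test and reaches expected relative error $\epsilon$ in $O((M+\kappa/\sqrt M)\log(2/\epsilon))$ iterations. With $M\approx\kappa^{2/3}$, it is polynomially faster in the worst case than every monotone method of this form. Neither result imposes the Wolfe curvature condition.

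**Keywords:** unconstrained optimization; hybrid conjugate gradient method; nonmonotone line search; linear convergence rate; lower complexity bound

## 1 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ has an $L$-Lipschitz gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

with $\alpha_k>0$. Many standard parameters $\beta_k$ are nonnegative, including the Fletcher–Reeves, Dai–Yuan and truncated Polak–Ribière parameters and the usual hybrids [1, 2].

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [3]. The version of Zhang and Hager [4] starts from $C_0=f_0$, $Q_0=1$, and updates

$$Q_{k+1}=\zeta_kQ_k+1,\qquad C_{k+1}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}.\tag{3}$$

For a constant $\rho\in(0,1)$, it requires

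$$g_k^Td_k<0,\qquad f_{k+1}\le C_k+\rho\alpha_kg_k^Td_k.\tag{4}$$

We say that the test has *memory* $M$ if $0\le\zeta_k\le1-1/M$ for all $k$. Then

$$Q_k\le M,\qquad f_{k+1}\le C_{k+1}\le C_k\le f_0.\tag{5}$$

Memory $1$ gives the monotone Armijo test.

Li and Yang [5] combined (4) and a curvature condition with a hybrid parameter, expecting that the longer steps accepted by (4) would improve the method. They proved global convergence and, under further assumptions, a linear rate. Their estimates do not show an improvement, and neither does the general complexity theory of nonmonotone searches [6]. This leaves the question behind their work: can a nonmonotone search give a conjugate gradient method a speed that no choice of parameter attains with a monotone search?

We answer this question for nonnegative parameters on strongly star-convex functions. These functions have a point $x^*$ with $g(x^*)=0$ and a constant $\mu>0$ such that, with $f^*=f(x^*)$,

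$$f(x)-f^*+\frac\mu2\|x-x^*\|^2\le g(x)^T(x-x^*)\quad\text{for all }x.\tag{6}$$

Put $\kappa=L/\mu$. Every strongly convex function satisfies (6), and (6) implies the error bound on which the rate proofs in [4, 5] rest. Along a ray with unit direction $e$, (6) says that $(f(x^*+te)-f^*)/t$ has derivative at least $\mu/2$. Hence

$$f(x)-f^*\ge\frac\mu2\|x-x^*\|^2.\tag{7}$$

Steepest descent divides the error by four in $O(\kappa)$ iterations on this class. Our two main results are the following.

- There is a function in the class on which every run of (2)–(4) with $\beta_k\ge0$ and memory $M$ needs at least order $\rho\kappa/(M\log^2\kappa)$ iterations (Theorem 4.1). The coefficients may be random or chosen with complete knowledge of $f$.
- A randomized hybrid method with $\beta_k\ge0$, which satisfies (4) for $\rho\le1/2$, needs $O(M+\kappa/\sqrt M)$ iterations on every function in the class, once $M$ exceeds an absolute constant (Theorem 3.1).

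In this setting, a polynomial gain over steepest descent is therefore possible exactly when the memory may grow like a power of $\kappa$. For comparison, the experiments in [5] use $M<1.1$.

The earlier lower bounds known to us concern either particular formulas for $\beta_k$ [7, 8] or coefficients that are constant [9] or predetermined [10]. They hold for convex functions, whereas our hard function is only star-convex, but they do not cover arbitrary parameter rules and line searches. Methods that leave the form (2) attain the order $\sqrt\kappa$, up to logarithms, on strongly convex and strongly star-convex functions [11, 12]. Long gradient steps attain $O(\kappa^{0.787})$ on strongly convex functions [13].

Our algorithm draws on two existing ideas: randomized heavy-ball schedules, studied by He and Zhang [14], and restarted conservative dynamics [15, 16]. The contributions here are the lower bound and the use of $C_k-f_k$ to control the momentum, which keeps the fast method within (2)–(4).

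Section 2 states the algorithm and proves its global convergence. Section 3 gives its linear rate. Section 4 proves the lower bound and compares the two results.

## 2 A randomized hybrid algorithm and its global convergence

Fix an integer $M$ and put $h=M^{-1/4}$. Let $e_k$ be exponential with mean $1$ and let $r_k$ be uniform on $(0,1)$, all independent. Set

$$t_k=\min\{he_k,\sqrt h\},\qquad s_k=r_kt_k.$$

**Algorithm 1**

Step 1. Given $x_0$, $L$ and $M$, set $\zeta_k\equiv1-1/M$, $C_0=f_0$, $Q_0=1$, $a_{-1}=0$, $d_{-1}=0$ and $k=0$.

Step 2. If $g_k=0$, stop. If

$$\|g_k\|^2+a_{k-1}^2\|d_{k-1}\|^2>L(C_k-f_k),\tag{8}$$

make a *restart*: set $a_k=\beta_k=0$ and $\alpha_k=1/L$. Otherwise make a *regular step*: set

$$a_k=\max\Big\{t_k,\ (1+h^2)a_{k-1}\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big\},\qquad \beta_k=\frac{a_{k-1}}{a_k},\qquad \alpha_k=\frac{a_k(t_k-s_k+s_{k+1})}{L}.\tag{9}$$

Step 3. Apply (2) and (3), increase $k$ by one, and return to Step 2.

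Each iteration uses one function value and one gradient. The constant $\mu$ is not needed.

**Assumption 1**

(i) $f$ is bounded below and $g$ is $L$-Lipschitz on $R^n$.

(ii) $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant, and $0<\rho\le1/2$.

All constants in $O(\cdot)$ are absolute, and $c$ denotes a positive absolute constant that may change between occurrences. In the lemmas and proofs of Sections 2 and 3 we divide $f$ by $L$, so that $L=1$. Put

$$\delta_k=C_k-f_k,\qquad u_k=a_kd_k.$$

At a restart $u_k=0$. At a regular step,

$$u_k=u_{k-1}-a_kg_k,\qquad x_{k+1}=x_k+(t_k-s_k+s_{k+1})u_k.\tag{10}$$

**Lemma 2.1** *Under Assumption* 1*, every iteration satisfies $\beta_k\ge0$, condition* (4)*, and*

$$C_k-f_{k+1}\ge\tfrac12\max\{\delta_k,\|g_k\|^2\}.\tag{11}$$

*At a regular step, $\|u_k\|^2\le(1+h)\delta_k$, and $f(x)=f_k+O(\sqrt h\,\delta_k)$ on the segment $[x_k,x_{k+1}]$.*

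*Proof* By induction $\delta_k\ge0$. A restart gives $f_{k+1}\le f_k-\frac12\|g_k\|^2$, which implies (4) and (11).

At a regular step, (9) gives $\beta_k\ge0$ and $g_k^Td_k\le-\frac{h^2}{1+h^2}\|g_k\|^2$. If $a_k=t_k$, then $\|u_k\|\le\|u_{k-1}\|+\sqrt h\|g_k\|$. Otherwise (10) multiplies the component of $u_{k-1}$ along $g_k$ by $-h^2$, so $\|u_k\|\le\|u_{k-1}\|$. Since (8) fails, $\|u_k\|^2\le(1+h)\delta_k$ in both cases.

On the segment, $\|x-x_k\|\le2\sqrt h\|u_k\|$. Thus both $g_k^T(x-x_k)$ and $f(x)-f_k$ are $O(\sqrt h\,\delta_k)$. For small $h$ this gives (4) and (11). □

**Theorem 2.1** *Under Assumption* 1*, every run of Algorithm* 1 *satisfies*

$$\sum_k\|g_k\|^2\le2LM\,(f_0-\inf f).$$

*In particular, either the algorithm stops at a stationary point or $g_k\to0$.*

*Proof* By (11), (3) and (5), $\|g_k\|^2\le2M(C_k-C_{k+1})$. Sum over $k$. □

## 3 Linear convergence rate

We assume $g_0\ne0$. If some later $g_k$ vanishes, then $x_k=x^*$ by (6). For the analysis we let the algorithm run on, omitting the second entry of the maximum in (9) at that step. This preserves the estimates above and can only increase the error.

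Iteration (10) describes a particle with velocity $u_k$. Define the corrected energy

$$E(y,u)=f(y)+\tfrac12\|u\|^2+\Gamma(y,u),\qquad \Gamma(y,u)=\frac12\int_0^\infty re^{-r/h}\|g(y+ru)\|^2\,dr.$$

The next lemma bounds its mean increase by a fourth-order term, although $f$ need not be twice differentiable.

**Lemma 3.1** *Let $\|u\|^2+\|g(y)\|^2\le Z$, and let $(t,s)$ have the law of $(t_k,s_k)$. Put $\bar g=g(y+su)$ and*

$$a=\max\{t,(1+h^2)\bar g^Tu/\|\bar g\|^2\},\qquad u'=u-a\bar g,\qquad y'=y+su+(t-s)u',$$

*with $a=t$ if $\bar g=0$. Then*

$$E(y',u')\le E(y,u)+X+O((t+h)^4Z),$$

*where $X=O((t+h)^2Z)$ and $\mathbb EX=O(h^4Z)$.*

*Proof* Write $G(r)=\|g(y+ru)\|^2$, $\tilde g=g(y+tu)$ and $b=(a-t)\|\bar g\|$. Then $0\le b=O(\sqrt Z)$ and $\|\tilde g-\bar g\|\le t\|u\|$. If $b>0$, then $a\|\bar g\|^2-\bar g^Tu=h^2\bar g^Tu$. In all cases, therefore,

$$\tfrac12\|u'\|^2\le\tfrac12\|u\|^2-t\bar g^Tu+\tfrac12t^2G(s)+h^2b\|u\|-\tfrac12b^2.$$

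We have $y'=y+tu-(t-s)a\bar g$ and $-\bar g^T\tilde g\le t\|\bar g\|\|u\|$. Lipschitz continuity of $g$ then gives

$$f(y')\le f(y+tu)-t(t-s)\bar g^T\tilde g+O(t^4Z+t^2b\sqrt Z).$$

The points $y'+ru'$ and $y+(t+r)u$ are at distance at most $(t+r)(t\|\bar g\|+b)$, and the gradients there are $O((1+r)\sqrt Z)$. Hence

$$\Gamma(y',u')=\Gamma(y+tu,u)+O\big(h^2(t+h)(tZ+b\sqrt Z)\big).$$

Add these three relations. The terms containing $b$ are at most $O((t+h)^2b\sqrt Z)-\frac12b^2\le O((t+h)^4Z)$. Also $2\bar g^T\tilde g=G(s)+G(t)+O(t^2Z)$. This proves the inequality with $X=X_1+X_2+X_3$, where

$$\begin{aligned}X_1&=f(y+tu)-f(y)-t\,g(y+su)^Tu,\\ X_2&=\tfrac12tsG(s)-\tfrac12t(t-s)G(t),\\ X_3&=\Gamma(y+tu,u)-\Gamma(y,u).\end{aligned}$$

For all $0\le s\le t$, these formulas give $X=O((t+h)^2(1+t)^2Z)$.

Suppose first that $t$ is exponential with mean $h$, without truncation. Given $t$, the variable $s$ is uniform on $[0,t]$. So $\mathbb EX_1=0$, and

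$$\mathbb EX_2=\mathbb E\Big[\frac12\int_0^trG(r)\,dr-\frac{t^2}4G(t)\Big]=\Gamma(y,u)-\frac1{4h}\int_0^\infty r^2e^{-r/h}G(r)\,dr.$$

Moreover,

$$\mathbb E\,\Gamma(y+tu,u)=\frac1{2h}\int_0^\infty e^{-r/h}G(r)\int_0^r(r-t)\,dt\,dr=\frac1{4h}\int_0^\infty r^2e^{-r/h}G(r)\,dr.$$

Thus $\mathbb EX=0$. Truncation at $\sqrt h$ changes the mean by $O(e^{-1/\sqrt h}Z)=O(h^4Z)$. □

Put $y_k=x_k+(t_k-s_k)u_k$ at a regular step and $y_k=x_k-g_k$ at a restart. In both cases $x_{k+1}=y_k+s_{k+1}u_k$. Define

$$Z_k=C_k-E(y_k,u_k).$$

Let $\mathcal F_k$ be generated by the pairs $(t_i,s_i)$ with $i\le k$. The quantities $C_k$, $y_k$, $u_k$ and $Z_k$ are $\mathcal F_k$-measurable.

**Lemma 3.2** *Let Assumption* 1 *hold and let $k\ge M$. Then*

$$0<\tfrac13\delta_{k+1}\le Z_k\le2\delta_{k+1},\qquad\|g_k\|^2+\|u_k\|^2=O(Z_k).\tag{12}$$

*Moreover,*

$$\log Z_{k+1}\ge\log Z_k-Y_{k+1}+\tfrac14\mathbf 1\{k+1\text{ is a restart}\},\tag{13}$$

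*where $Y_{k+1}$ is $\mathcal F_{k+1}$-measurable and $|\mathbb E(Y_{k+1}\mid\mathcal F_k)|+\mathbb E(Y_{k+1}^2\mid\mathcal F_k)=O(1/M)$.*

*Proof* We have $\delta_{k+1}=(1-1/Q_{k+1})(C_k-f_{k+1})$, which is positive by (11) and induction. Since $k\ge M$, we have $Q_{k+1}\ge M/2$, so the first factor is $1+O(h^4)$.

By Lemma 2.1, $\|u_k\|^2\le(1+O(\sqrt h))\delta_{k+1}$ and $\|g_k\|^2=O(\delta_{k+1})$. Hence $\|g(y_k)\|^2=O(\delta_{k+1})$ and $\Gamma(y_k,u_k)=O(h^2\delta_{k+1})$. The same lemma gives $f(y_k)=f_{k+1}+O(\sqrt h\,\delta_{k+1})$. Therefore

$$Z_k=(1+O(\sqrt h))\delta_{k+1}-\tfrac12\|u_k\|^2,\tag{14}$$

and (12) follows.

Apply Lemma 3.1 to $(y_k,u_k)$, with $(t,s)=(t_{k+1},s_{k+1})$ and with $Z$ a constant multiple of $Z_k$. Set $Y_{k+1}=X/Z_k+A(t+h)^4$, where $A$ is a large absolute constant. The moment bounds follow from $\mathbb E(t+h)^4=O(h^4)=O(1/M)$.

If step $k+1$ is regular, Lemma 3.1 and $C_k-C_{k+1}=O(h^4Z_k)$ give

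$$Z_{k+1}/Z_k\ge1-X/Z_k-O((t+h)^4).$$

Since $\log(1-r)\ge-r-r^2$ for small $|r|$, (13) follows.

If step $k+1$ is a restart, then (14) at $k+1$, followed by (8) and (14) at $k$, gives

$$\begin{aligned}Z_{k+1}&\ge(1-O(\sqrt h))\big(\delta_{k+1}+\tfrac12\|g_{k+1}\|^2\big)\\&\ge(1-O(\sqrt h))\big(\tfrac32\delta_{k+1}-\tfrac12\|u_k\|^2\big)\ge\tfrac43Z_k.\end{aligned}$$

Now (13) holds because $\log\frac43>\frac14$ and $Y_{k+1}=O(h)$. □

**Theorem 3.1** *Let Assumption* 1 *and* (6) *hold. There is an absolute constant $c>0$ such that Algorithm* 1 *satisfies, for all $k$,*

$$\mathbb Ef_k-f^*\le2\exp\Big(-\frac{ck}{M+\kappa/\sqrt M}\Big)(f_0-f^*).\tag{15}$$

*Proof* Put $\Delta_k=C_k-f^*$. Fix $i\ge M$ and condition on $\mathcal F_i$. Let $m=i+M$ and $T=\sum_{k=i+1}^mt_k$.

By the martingale maximal inequality, with probability at least $3/4$ all partial sums of $Y_{i+1},\dots,Y_{i+2M}$ are $O(1)$. By Chebyshev's inequality, $T\ge hM/2$ with probability at least $3/4$. We work on the event that both hold. By (13),

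$$Z_l\ge c\,e^{n(k,l)/4}Z_k\qquad(i\le k\le l\le i+2M),\tag{16}$$

where $n(k,l)$ counts the restarts in $(k,l]$.

By (5) and (7), $\|x_k-x^*\|\le R:=\sqrt{2\kappa\Delta_i}$ for $k\ge i$. At a regular step, (6) and (10) give

$$t_k(f_k-f^*)\le a_kg_k^T(x_k-x^*)=(u_{k-1}-u_k)^T(x_k-x^*).$$

At a restart, the inequality between the outer terms holds after adding $R(\|g_k\|+\|u_{k-1}\|)$ on the right. By (12) and (16), the added terms for $i<k\le m$ are dominated by a geometric series with sum $O(R\sqrt{Z_m})$.

Summation by parts yields

$$\begin{aligned}\sum_{k=i+1}^m(u_{k-1}-u_k)^T(x_k-x^*)&\le R(\|u_i\|+\|u_m\|)+\sum_{k=i+1}^{m-1}(t_k-s_k+s_{k+1})\|u_k\|^2\\&=O(R\sqrt{Z_m}+TZ_m).\end{aligned}$$

For these $k$ we also have $f_k-f^*=\Delta_k-\delta_k\ge\Delta_m-O(Z_m)$. Dividing by $T$, we obtain

$$\Delta_m=O\Big(Z_m+\frac{\sqrt{\kappa\Delta_iZ_m}}{hM}\Big).$$

Put $\vartheta=\min\{1,M^{3/2}/\kappa\}$. Then either $\Delta_m\le\Delta_i/2$ or $Z_m\ge c\vartheta\Delta_i$. In the second case, (3), (12) and (16) give

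$$\Delta_m-\Delta_{m+M}\ge\frac1M\sum_{k=m}^{m+M-1}\delta_{k+1}\ge cZ_m\ge c\vartheta\Delta_i.$$

The event has probability at least $1/2$, and $\Delta_k$ never increases. Hence

$$\mathbb E(\Delta_{i+2M}\mid\mathcal F_i)\le(1-c\vartheta)\Delta_i.$$

Iterating from $i=M$, using $f_k-f^*\le\Delta_k$, and decreasing $c$ if necessary proves (15). □

## 4 A lower bound for all nonnegative parameters

The hard function has one coordinate $\xi$ along which it decreases slowly, and many planar coordinates. In each plane it is flat on a disc and rises quadratically outside it. As $\xi$ advances, each disc is tilted briefly, which gives the iterate angular momentum in that plane. Iteration (2) can then reduce this angular momentum, relative to its forward speed, only by forgetting its old direction. The steps that cause this forgetting create angular momentum in new planes. The resulting motion against the walls exhausts the decrease available in (4).

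Let $p\ge4$ be an integer, and put $\Lambda=2^p$ and $\chi=1/(6p+6)$. Fix a smooth $\psi:R\to[0,1]$ that equals $1$ on $[0,1]$, vanishes outside $(-1,2)$, and has $|\psi'|\le2$.

A *block* is a triple $G=(\ell,\theta,j)$. Here $\ell\in[1,\Lambda]$ and $\theta\in[1/\ell,1]$ are integer powers of two, and $j$ is an integer with $0\le j<\Lambda/\ell$. Each block has a variable $z^G\in R^2$ and the data

$$D_G=\chi\ell\sqrt\theta,\qquad b^G(\xi)=\frac{D_G}{24\ell\theta}\,\psi(\xi/\ell-j)\,(0,1),\qquad z_0^G=(D_G/2,0).$$

Collect these into vectors $z$, $b(\xi)$ and $z_0$, and let $\Omega=\{z:\|z^G\|\le D_G\text{ for all }G\}$. Summing over the dyadic scales shows that there are at most $4\Lambda$ blocks and that $\|z\|\le2\chi\Lambda$ on $\Omega$.

For $x=(\xi,z)$, and with $P=\{(\xi,z):|\xi|+\|z\|\le1\}$, define

$$F(x)=\min_{y\in\Omega}\big\{\tfrac12\|z-y\|^2-b(\xi)^Ty\big\},\qquad \Phi(x)=\max_{y\in P}\big\{y^Tx-\tfrac12\|y\|^2\big\}+\tfrac12(\|x\|-4)_+^2.$$

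The function and starting point are

$$f(x)=\Lambda\,\Phi\Big(\frac{x-x^*}\Lambda\Big)+F(x),\qquad x^*=(3\Lambda,0),\qquad x_0=(0,z_0).\tag{17}$$

Write $v(x)=\nabla_zF(x)$.

**Lemma 4.1** *The function* (17) *has the following properties.*

(a) *Its gradient is Lipschitz with an absolute constant $L_0\ge1$, and* (6) *holds with $f^*=0$ and $\mu=1/(64\Lambda)$.*

(b) *For all $x=(\xi,z)$ and $\bar x=(\bar\xi,\bar z)$,*

$$f(\bar x)-f(x)-g(x)^T(\bar x-x)\ge\tfrac12\|v(\bar x)-v(x)\|^2-|\bar\xi-\xi|/64.\tag{18}$$

(c) *$f(x_0)\le3\Lambda$, and $f(x)\ge\Lambda$ whenever $\xi\le\Lambda$. If $0\le\xi\le\Lambda$ and $f(x)\le3\Lambda$, then $g(x)=(-\eta,v(x))$ with $\frac12\le\eta\le2$.*

*Proof* At any $\xi$, at most $3(p+1)^2$ blocks have $\xi/\ell-j\in(-1,2)$. Each block satisfies $D_G\|(b^G)'\|\le\chi^2/12$, $\|(b^G)'\|\le\chi$ and $D_G\|(b^G)''\|=O(\chi^2)$. Hence, for $y\in\Omega$,

$$|b'(\xi)^Ty|\le\tfrac1{128},\qquad\|b'(\xi)\|\le1,\qquad b''(\xi)^Ty=O(1).\tag{19}$$

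The minimum in $F$ is attained at the projection $\pi$ of $z+b(\xi)$ onto $\Omega$. Thus $v=z-\pi$ and $\partial_\xi F=-b'(\xi)^T\pi$. By (19), both are Lipschitz with an absolute constant. The function $\Phi$ is convex and has a $2$-Lipschitz gradient.

With bars denoting values at $\bar x$,

$$F(\bar x)-F(x)-v^T(\bar z-z)=\tfrac12\|\bar v-v\|^2-(z+b-\pi)^T(\bar\pi-\pi)-(\bar b-b)^T\bar\pi.$$

The projection inequality gives $(z+b-\pi)^T(\bar\pi-\pi)\le0$. Together with (19) and the convexity of $\Phi$, this proves (b).

Taking $\bar x=(\xi,0)$ in the same identity, and using $F(\xi,0)\le0$, gives $v^Tz\ge F(x)$. Where $b'(\xi)\ne0$, we have $|\xi-3\Lambda|\ge\Lambda$. Therefore

$$\nabla F(x)^T(x-x^*)-F(x)\ge-\frac{\|x-x^*\|^2}{128\Lambda}.$$

The maximum in $\Phi$ is attained at the projection of $x$ onto $P$, and $P$ contains the ball of radius $1/\sqrt2$. So

$$\nabla\Phi(x)^Tx-\Phi(x)\ge\tfrac12\min\{\|x\|^2,\tfrac12\}+\tfrac12(\|x\|^2-16)_+\ge\frac{\|x\|^2}{64}.$$

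Since $f$ and $g$ vanish at $x^*$, these two inequalities prove (a).

The choice $y=(-1,0)$ shows that the first term of (17) is at least $\frac52\Lambda-\xi$. For $0\le\xi\le\Lambda$ and $\|z\|\le\Lambda$, equality holds and the gradient of that term is $(-1,0)$. Since $b$ vanishes for $\xi\le-\Lambda$, (19) gives $|b(\xi)^Ty|\le\Lambda/64$ for $\xi\le\Lambda$ and $y\in\Omega$. Thus $f(x_0)\le3\Lambda$, and

$$f(x)\ge\Lambda+\tfrac12\operatorname{dist}(z,\Omega)^2\qquad(\xi\le\Lambda).$$

If also $f(x)\le3\Lambda$, then $\|z\|\le2\chi\Lambda+2\sqrt\Lambda\le\Lambda$. With (19), this proves (c). □

Consider any run of (2) from $x_0$ with $\beta_k\ge0$ that satisfies (3)–(4) with memory $M$. We also allow runs that instead satisfy

$$f_{k+1}\le f_k,\qquad g_{k+1}^Td_k\le0\qquad\text{for all }k,\tag{20}$$

as exact line searches do. For these, read $M=\rho=1$. Suppose that the run reaches $\xi\ge\Lambda$, and let $N$ be the first such index. Put $v_k=v(x_k)$.

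**Lemma 4.2** *We have $0=\xi_0<\dots<\xi_N$. For $k<N$ there are $\gamma_k\in(0,1]$ and $\eta_k\in[\frac12,2]$, with $\gamma_0=1$, such that the slopes $w_k=(z_{k+1}-z_k)/(\xi_{k+1}-\xi_k)$ satisfy*

$$w_k=(1-\gamma_k)w_{k-1}-\gamma_kv_k/\eta_k\qquad(w_{-1}=0).\tag{21}$$

*Moreover,*

$$V:=\sum_{k<N}\|v_{k+1}-v_k\|^2\le7M\Lambda/\rho.\tag{22}$$

*Proof* All iterates have $f_k\le3\Lambda$. By induction and Lemma 4.1(c), $g_k=(-\eta_k,v_k)$, and the first coordinate of $d_k$ is $m_k=\eta_k+\beta_km_{k-1}\ge\eta_k$, with $m_0=\eta_0$. This gives (21) with $\gamma_k=\eta_k/m_k$.

Under (4), we have $-\rho\alpha_kg_k^Td_k\le M(C_k-C_{k+1})$. Hence

$$\sum_{k<N}(f_{k+1}-f_k-\alpha_kg_k^Td_k)\le3M\Lambda/\rho.$$

By (7), $\xi_N\le23\Lambda$. Now (18) gives (22). Under (20), apply (18) with $x=x_{k+1}$ and $\bar x=x_k$. Its left side is then at most $f_k-f_{k+1}$, and (22) follows again. □

It remains to bound $V$ from below. We call $\xi_k$ a *vertex* and $(\xi_k,\xi_{k+1})$ a *step*, and we regard $z$ as a piecewise linear function of $\xi$. Define

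$$\nu(I)=\sum_{k<N:\ \xi_k\in I}\gamma_k,\qquad\omega_{ik}=\gamma_i\prod_{i<l\le k}(1-\gamma_l).$$

Then $\sum_{i\le k}\omega_{ik}=1$ and $w_k=-\sum_{i\le k}\omega_{ik}v_i/\eta_i$.

Set $\tau_{-1}=\tau_0=0$. Let $\tau_{e+1}$ be the first vertex with $\nu((\tau_e,\tau_{e+1}])\ge\frac12$. If there is none, put $\tau_{e+1}=\Lambda$ and stop. *Epoch* $e$ is the interval $(\tau_e,\tau_{e+1})$, of length $T_e$, and $T_{-1}=0$. Its $\nu$-mass is below $\frac12$, so

$$\prod_{\tau_e<\xi_k<\tau_{e+1}}(1-\gamma_k)\ge\tfrac12.\tag{23}$$

Fix $B=2^{20}$ and $K=64B^2$. Call epoch $e$ *good* if $T_e\ge\max\{T_{e-1}/2,K\}$.

For a block $G$, let $q_k^G$ be $z_k^G$ minus its projection onto the disc of radius $D_G$. Thus $v_k^G=q_k^G$ whenever $b^G(\xi_k)=0$. For planar vectors, $z\wedge w$ denotes their determinant.

**Lemma 4.3** *Let epoch $e$ be good, put $T=T_e$, and let $\ell$ be a power of two with $\sqrt T\le\ell\le T/8$. There is a set of blocks with $\sum D_G^2\ge\chi^2\ell^2/6$, each of which satisfies the following.*

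(a) *$b^G(\xi)=0$ for $\xi\ge\tau_e+T/4$, and $q_k^G=0$ at some vertex in $[\tau_{e-1},\tau_e]$.*

(b) *$\|q_{k+1}^G-q_k^G\|\le\|v_{k+1}^G-v_k^G\|$ for all $k<N$.*

(c) *$z_k^G\wedge w_k^G\ge2^{-15}D_G^2/\ell$ whenever $\tau_e\le\xi_k<\tau_{e+1}$.*

*Proof* Let $S=(\tau_{e-1},\tau_e]$ if $e\ge1$, and $S=\{0\}$ if $e=0$. Let $\xi_m=\tau_e$, and put $\omega(W)=\sum_{\xi_i\in W\cap S}\omega_{im}$. Then

$$\omega(S)=1-\prod_{\xi_i\in S}(1-\gamma_i)\ge1-\exp(-1/2)>\tfrac13.$$

Consider the cells $W=[j\ell,(j+1)\ell)$ that meet $S$. There are at most $2T/\ell+2$ of them. Let $W^*=((j-1)\ell,(j+2)\ell)$, and let $\theta_W$ be the least power of two in $[1/\ell,1]$ that is at least $\min\{1,\nu(W^*)\}$. Thus

$$\omega(W)\le\theta_W\le\min\{1,\ 1/\ell+2\nu(W^*)\}.$$

Every $W^*$ ends by $\tau_e+2\ell\le\tau_e+T/4$. Apart from the first two cells, $W^*$ lies in $(\tau_{e-1},\tau_{e+1})$, which has mass at most $2$. Each point belongs to at most three of the $W^*$. Therefore

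$$\sum_W\theta_W\le2+\frac{2T/\ell+2}{\ell}+12\le18.$$

Keep the cells with $\omega(W)\ge\theta_W/108$. The discarded cells have total $\omega$-weight at most $1/6$, so the kept cells satisfy $\sum\theta_W\ge1/6$. Their blocks $G=(\ell,\theta_W,j)$ have the required sum of $D_G^2$.

Fix one such block and omit the index $G$. We claim that at every vertex $\xi_k<(j+2)\ell$,

$$z_k\in\{D/2\}\times[0,D/4],\qquad q_k=0,\qquad v_k=-b(\xi_k).\tag{24}$$

The first assertion implies the other two, because $\|b\|\le D/24$. It holds for $k=0$. If it holds up to $k$, then $w_k$ is a nonnegative multiple of $(0,1)$. This slope is zero before $W^*$, and

$$\|w_k\|\le2\cdot\frac D{24\ell\theta}\min\{1,\nu(W^*)\}\le\frac D{12\ell}.$$

Since $W^*$ has length $3\ell$, induction proves (24). Part (a) follows, because $W\cap S$ contains a vertex.

Part (b) is clear except for the step from the last vertex covered by (24). There $q_{k+1}$ has a nonnegative second coordinate. So

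$$\|v_{k+1}-v_k\|=\|q_{k+1}+b(\xi_k)\|\ge\|q_{k+1}\|=\|q_{k+1}-q_k\|.$$

For (c), put $J_k=z_k\wedge w_k$. For every $k$ we have $-z_k\wedge v_k=\frac D2\|b(\xi_k)\|$. This follows from (24) up to the end of $W^*$, and afterwards $v_k$ is parallel to $z_k$. Since $z_k\wedge w_{k-1}=J_{k-1}$, (21) gives

$$J_k=\sum_{i\le k}\omega_{ik}\frac{D\|b(\xi_i)\|}{2\eta_i}.$$

For $k$ as in (c) and $i\le m$, (23) gives $\omega_{ik}\ge\omega_{im}/2$. Hence

$$J_k\ge\frac{\omega(W)}2\cdot\frac D4\cdot\frac D{24\ell\theta}\ge2^{-15}\frac{D^2}\ell.\qquad\square$$

For an interval $I$, let $\mathcal E(I)$ be the set of indices of the steps that meet $I$, and put

$$\mathcal V(I)=\Big(|\mathcal E(I)|\sum_{k\in\mathcal E(I)}\|v_{k+1}-v_k\|^2\Big)^{1/2}.$$

Let $\operatorname{osc}_G(I)$ be the diameter of the set of values $q_k^G$ at the endpoints of these steps. For the blocks of Lemma 4.3, part (b) and the Cauchy–Schwarz inequality give

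$$\sum_G\operatorname{osc}_G(I)^2\le\mathcal V(I)^2.\tag{25}$$

In a good epoch of length $T$, take $I_0=[\tau_e+T/2,\tau_e+3T/4)$ and the half-open intervals obtained from it by repeated bisection. Call such an interval *light* if $|I|\,\nu(I)\le K$. For a maximal light interval $I$, define $\hat I$ as follows.

- If $I=I_0$, then $\hat I=(\tau_{e-1},\tau_{e+1})$.
- Otherwise $\hat I$ is the open interval concentric with the parent of $I$ and three times as long as that parent. It lies in $(\tau_e+T/4,\tau_{e+1})$.

**Lemma 4.4** *If $I$ is a maximal light interval and $|I|\ge2B\sqrt T$, then $\mathcal V(\hat I)\ge c\chi|I|$.*

*Proof* Put $r=|I|$, choose a power of two $\ell\in(r/(2B),r/B]$, and take the blocks of Lemma 4.3. By (25), it suffices to prove $\operatorname{osc}_G(\hat I)\ge D_G/(100K)$ for each of them. We again omit $G$.

First, some endpoint of a step meeting $I$ has $\|q\|\ge D/K$. Suppose not. Then $\|z\|\le2D$ along all these steps. By Lemma 4.3(c), the first of them has a slope $w$ with $\|w\|\ge2^{-16}D/\ell$. By (21) and (23), every later slope on $I$ equals $\lambda w$ for some $\lambda\in[\frac12,1]$, up to an error of norm at most $2\nu(I)D/K\le2D/r$. The displacement of $z$ across $I$ is therefore at least

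$$r\|w\|/2-2D\ge2^{-17}BD-2D=6D.$$

This contradicts $\|z\|\le2D$.

Let $\bar q$ be a value with $\|\bar q\|\ge D/K$ at such an endpoint, and let $\bar z$ be the corresponding position. If $I=I_0$, Lemma 4.3(a) finishes the proof.

Otherwise the parent $I'$ of $I$ has length $2r$ and satisfies $\nu(I')>K/(2r)$. Suppose that $\operatorname{osc}(\hat I)<D/(100K)$, and put $a=\bar q/\|\bar q\|$. At all endpoints of steps meeting $\hat I$,

$$a^Tq_k\ge\frac D{2K},\qquad\Big\|\frac{q_k}{\|q_k\|}-a\Big\|\le\frac1{50}.$$

Since $z_k=q_k+Dq_k/\|q_k\|$, it follows that $\|z_k-\bar z\|\le0.03D$. So the values of $a^Tz(\xi)$ on $\hat I$ lie in an interval of length $0.06D$.

Consequently this function has slope at most $0.06D/(2r)$ somewhere in the left third of $\hat I$, and slope at least $-0.06D/(2r)$ somewhere in the right third. All vertices of $I'$ lie between these two places. By (21) and (23), the second slope is at most

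$$\frac{0.06D}{2r}-\frac{\nu(I')}2\cdot\frac D{4K}<\frac{(0.06-0.125)D}{2r}.$$

This is a contradiction. □

**Theorem 4.1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Whenever $\kappa=L/\mu\ge\kappa_0$, there are a function $f$ on $R^n$, $n\le\kappa$, with $L$-Lipschitz gradient and satisfying* (6)*, and a point $x_0\ne x^*$, such that every run of* (2)–(4) *from $x_0$ with $\beta_k\ge0$ and memory $M$ satisfies*

$$f_k-f^*>\tfrac14(f_0-f^*)\qquad\text{for all }k<\frac{c\rho\kappa}{M\log^2\kappa}.$$

*The function does not depend on $M$, on $\rho$, or on the run. The same conclusion holds with $M=\rho=1$ when* (20) *replaces* (3)–(4).

*Proof* Let $\Lambda$ be the largest power of two with $64L_0\Lambda\le\kappa$, and take (17). Multiplying $f$ by $L/L_0$ gives the prescribed constants and only rescales the stepsizes. By Lemma 4.1(c), the error stays above a quarter of its initial value until $\xi_k\ge\Lambda$. So it suffices to bound $N$ from below, and we may assume $N\le\Lambda/(4K)$.

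There are at most $N$ epochs. Those shorter than $K$ have total length at most $\Lambda/4$. Those shorter than half their predecessor have total length at most $\Lambda/2$. Thus the good epochs have total length at least $\Lambda/4$.

In each good epoch we select intervals $\hat I$ with

$$\sum\mathcal V(\hat I)\ge c\chi T.\tag{26}$$

If $I_0$ is light, select $\hat I_0$. Lemma 4.4 applies because $T/4\ge2B\sqrt T$.

Otherwise choose a bisection length $r_0\in[2B\sqrt T,4B\sqrt T)$. Since $\nu(I_0)<\frac12$, the intervals of length $r_0$ that are not light have total length at most $r_0^2/(2K)\le T/8$. Hence the maximal light intervals of length at least $r_0$ have total length at least $T/8$. The finite Vitali covering lemma selects pairwise disjoint intervals among their enlargements $\hat I$, with total length at least $T/24$. Since $|\hat I|=6|I|$, Lemma 4.4 gives (26).

A step meets at most two selected intervals of the first kind, because it meets only one epoch. The selected intervals of the second kind are disjoint and open, and each contains a vertex, since the parent of $I$ is not light. So a step also meets at most two of them. Summing (26) and applying the Cauchy–Schwarz inequality, we obtain

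$$c\chi\Lambda\le\sum\mathcal V(\hat I)\le4\sqrt{NV}.$$

With (22), this gives $N\ge c\rho\chi^2\Lambda/M$. Since $\Lambda\ge c\kappa$ and $\chi\ge c/\log\kappa$, the theorem follows. □

**Corollary 4.1** *Fix $\rho\in(0,\frac12]$. Consider methods* (2)–(4) *with $\beta_k\ge0$ on functions with $L$-Lipschitz gradient satisfying* (6)*, and count the iterations needed in the worst case to divide the expected error by four. For large $\kappa$:*

(a) *every monotone method, deterministic or randomized, needs at least $c\rho\kappa/\log^2\kappa$ iterations;*

(b) *Algorithm* 1 *with $M=\lceil\kappa^{2/3}\rceil$ needs $O(\kappa^{2/3})$ iterations;*

(c) *for $0<a\le\frac13$, memory $\lceil\kappa^{2a}\rceil$ suffices for $O(\kappa^{1-a})$ iterations, and memory of order at least $\rho\kappa^a/\log^2\kappa$ is necessary.*

*Proof* Combine Theorems 3.1 and 4.1. The lower bound holds for every run, so it also holds for randomized methods. □

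The gain due to memory $M\le\kappa^{2/3}$ thus lies between the orders $\sqrt M$ and $M\log^2\kappa$; we have not determined its exact order. The lower bound does not cover negative parameters or the maximum rule of [3], and it makes no claim for the subclass of convex functions. Finally, Algorithm 1 does not enforce the Wolfe curvature condition used in [5], and we have not shown that (15) can be retained under it.
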